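\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]

\title{A Three-Node Proof for Bayes-optimal Hierarchical Classification over Asymmetric Tree-Distance Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\pagebreak

\section{Abstract}
Asymmetric tree-distance loss charges different amounts for crossing an edge of a class hierarchy in its two directions. \citet{mekala} characterized its Bayes optimal predictions by thresholds on subtree probabilities, under two assumptions on the weights. We give a short proof of their theorem, covering existence, sufficiency and necessity, with ties allowed. If the theorem failed, two disjoint branches at one node would have total probability greater than one. The proof also shows that the two assumptions are necessary, up to the choice of root.

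\section{Introduction}
In hierarchical classification the labels are the nodes of a tree, and a classifier may answer with a broad class when it is unsure of a narrow one. \citet{ramaswamy} showed that for symmetric tree distance one should descend while the subtree probability is at least $\frac12$. \citet{mekala} allowed asymmetric weights, which give each edge its own threshold. Their proof uses two preliminary theorems and then treats four positions of a competing prediction. Three of these require sums along paths, and the last also requires a least common ancestor.

Later, \citet{cao} added a depth penalty to the symmetric loss and obtained the constant threshold $\frac{1+c}{2}$. \citet[Section 4.2]{plaud} recovered both constant-threshold rules by comparing a node with its parent, assuming a unique optimum. For edge-dependent thresholds, the proof in \cite{mekala} is the only earlier one we know. This report contributes the following:

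\begin{itemize}
\item We prove the main theorem of \cite{mekala} (Theorem 6.3 there) and its converse from one inequality on three consecutive nodes. The position of the competing prediction plays no role. We need no path sums, common ancestors, triangle inequality or monotonicity of subtree probabilities.
\item We show that the assumptions cannot be weakened, except by moving the root.
\item We note that a standard centroid search then attains the $\mathcal{O}(k\log n)$ prediction time of \cite{mekala} on $k$-ary trees of any height.
\end{itemize}

The simplification comes from giving thresholds to upward edges as well as downward ones. The two assumptions then merge into one: \emph{the thresholds of two edges leaving the same node add up to at least one}. For downward edges this inequality is in \cite[Theorem 6.2]{mekala}, where it is combined with a bound on probabilities to handle the fourth case. Once upward edges are included, a single use of it replaces all four cases. The one-edge identity \eqref{eq:step} below is also in \cite{mekala}. We prove both facts here, and the proof of the main theorem uses no outside result.

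\section{Conventions and Notations}
Our notation is adapted from \cite{ramaswamy,mekala}. The labels $[n]=\{1,\dots,n\}$ are the nodes of a tree $H$ with root $r$. Each edge has two positive weights, one for each direction. An instance $x\in\chi$ has a conditional label distribution $p(x)$ in the probability simplex $\Delta_n$. For $p\in\Delta_n$ we write:

$P(v)$, $C(v)$ = the parent of $v$ and the set of children of $v$

$S_v(p)$ = the probability of the subtree rooted at $v$, including $v$

$\ell(y,t)$ = the weight of the path from the true label $y$ to the prediction $t$, each edge counted in the direction travelled (this is $l^H_A(y,t)$ in \cite{mekala})

$R(t)=\sum_y p_y\,\ell(y,t)$ = the risk of predicting $t$

A classifier $g:\chi\to[n]$ is \emph{Bayes optimal} if, for every $x$, the node $g(x)$ minimizes the risk for $p=p(x)$. For adjacent nodes $v,w$, in either order, we also write:

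$B(v,w)$ = the branch at $v$ towards $w$, that is, the component of $H-v$ containing $w$

$m(v,w)=\sum_{y\in B(v,w)}p_y$ = the probability of that branch

$\theta(v,w)=\dfrac{\ell(v,w)}{\ell(v,w)+\ell(w,v)}$ = the threshold for the step from $v$ to $w$

\begin{tcolorbox}
\textbf{Note:} Different branches at $v$ are disjoint. Reversing a step gives $\theta(w,v)=1-\theta(v,w)$. If $w$ is a child of $v$, then $m(v,w)=S_w(p)$.
\end{tcolorbox}

\section{Bayes optimal classification over symmetric loss}
When the two weights of every edge agree, all thresholds are $\frac12$. The result of \citet{ramaswamy}, with the converse given in \cite{mekala}, says that $t$ minimizes the risk exactly when $S_t(p)\ge\frac12$ and $S_w(p)\le\frac12$ for all $w\in C(t)$. It is a special case of Theorem~\ref{thm:main}, so we give no separate proof.

In location theory this is the majority rule for medians of trees, due to \citet{zelinka} and \citet{goldman}. Our strategy comes from that subject. \citet{dearing} pass from local to global optimality by convexity along paths, and \citet{bandelt} do so by excluding peaks; see also \cite[Lemma 2]{beneteau}. Those works concern symmetric distances. We show next that the assumptions of \cite{mekala} exclude peaks for asymmetric distances.

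\section{Bayes optimal classification over asymmetric loss}

\subsection{Assumptions over the loss}
The assumptions of \cite{mekala} are the following. We read their monotonicity in the weak sense, which includes the strict one.
\begin{itemize}[leftmargin=3.2em]
\item[(A1)] Thresholds do not decrease down the tree: $\theta(P(v),v)\le\theta(v,w)$ for all $v\ne r$ and $w\in C(v)$.
\item[(A2)] For all $w\in C(r)$ we have $\ell(w,r)\le\ell(r,w)$, that is, $\theta(r,w)\ge\frac12$.
\end{itemize}

\subsection{Sufficiency and necessity of the threshold conditions}
Move the prediction from $v$ to a neighbour $w$. The loss falls by $\ell(w,v)$ if the true label lies in $B(v,w)$, and rises by $\ell(v,w)$ otherwise. Taking expectations gives, for any positive weights,
\begin{equation}\label{eq:step}
R(w)-R(v)=\bigl(\ell(v,w)+\ell(w,v)\bigr)\bigl(\theta(v,w)-m(v,w)\bigr).
\end{equation}
Call $v$ a \emph{peak} if it has distinct neighbours $u,w$ with $R(u)\le R(v)$ and $R(w)<R(v)$.

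\begin{theorem}\label{thm:peak}
Under (A1) and (A2), there is no peak for any $p\in\Delta_n$.
\end{theorem}

\begin{proof}
Any distinct neighbours $u,w$ of a node $v$ satisfy
\begin{equation}\label{eq:pair}
\theta(v,u)+\theta(v,w)\ge1 .
\end{equation}
If one of them is $P(v)$, this is (A1). Otherwise both edges point down, so both thresholds are at least $\frac12$ by (A2) and (A1). At a peak, disjointness of the two branches together with \eqref{eq:step} and \eqref{eq:pair} would give
\[
1\;\ge\;m(v,u)+m(v,w)\;>\;\theta(v,u)+\theta(v,w)\;\ge\;1 .\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem of \cite{mekala}, with its converse]\label{thm:main}
Assume (A1) and (A2), and let $p\in\Delta_n$. A node $t$ minimizes $R$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $S_t(p)\ge\theta(P(t),t)$, a condition omitted when $t=r$, and
\item $S_w(p)\le\theta(t,w)$ for all $w\in C(t)$.
\end{enumerate}
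Hence some $g^*:\chi\to[n]$ satisfies (a) and (b), with $t=g^*(x)$ and $p=p(x)$, for every $x$. Every such $g^*$ is Bayes optimal.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, conditions (a) and (b) say exactly that no neighbour of $t$ has smaller risk. So every minimizer satisfies them, and we may take $g^*(x)$ to be the minimizer of least index.

Conversely, let $t$ satisfy (a) and (b), and suppose that some node has smaller risk. Follow the path from $t$ to that node, and let $v\to w$ be the first step on which $R$ strictly falls. Then $v\ne t$, so $v$ has a predecessor $u\neq w$ on the path, and $R(u)\le R(v)$. Thus $v$ is a peak, contrary to Theorem~\ref{thm:peak}.
\end{proof}

This completes the proof of the main theorem. The remaining sections are consequences of it.

\textbf{Note:} Theorems 7.1 and 7.2 of \cite{mekala} also exhibit a better prediction when a condition fails. Both comparisons follow from \eqref{eq:step}. If (a) fails, then $R(P(t))<R(t)$. If a proper descendant $z$ of $t$ has $S_z(p)>\theta(P(z),z)$, then every step $v\to w$ from $t$ down to $z$ has
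\[
S_w(p)\ge S_z(p)>\theta(P(z),z)\ge\theta(v,w),
\]
so $R(z)<R(t)$.

\section{Necessity of the assumptions for Theorem \ref{thm:main}}

\begin{theorem}\label{thm:sharp}
For any positive weights on $H$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item For every $p\in\Delta_n$, each node satisfying (a) and (b) minimizes $R$.
\item Inequality \eqref{eq:pair} holds for every node $v$ and all distinct neighbours $u,w$ of $v$.
\item Assumptions (A1) and (A2) hold for some choice of root.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) does not involve the root, so the proof of Theorem~\ref{thm:peak} gives (iii)$\Rightarrow$(ii). The proof of Theorem~\ref{thm:main} used the assumptions only through \eqref{eq:pair}, which gives (ii)$\Rightarrow$(i).

\textbf{(i)$\Rightarrow$(ii):} Suppose $\theta(v,u)+\theta(v,w)<1$. Put probability $\theta(v,u)$ on $u$ and the rest on $w$. Then $m(v,u)=\theta(v,u)$ and $m(v,w)>\theta(v,w)$, so $R(u)=R(v)>R(w)$ by \eqref{eq:step}. Every neighbour $u'\ne v$ of $u$ has $m(u,u')=0$, and hence $R(u')>R(u)$. Thus $u$ satisfies (a) and (b) but is not a minimizer.

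\textbf{(ii)$\Rightarrow$(iii):} Draw an arrow from $v$ to a neighbour $w$ whenever $\theta(v,w)<\frac12$. No edge gets both arrows, and $H$ is finite and has no cycle, so some node has no outgoing arrow. Take it as the root. Then (A2) holds, and (A1) is \eqref{eq:pair} with $u=P(v)$.
\end{proof}

\section{Algorithm for Bayes optimal classification under the assumptions}
Assume (A1) and (A2), and let each node have at most $k$ children. As in \cite{mekala}, the values $S_v(p)$ are part of the input. The algorithm given there starts at $r$ and moves from $v$ to a child $w$ with $S_w(p)\ge\theta(v,w)$ until there is none. Its last node satisfies (a) and (b), so it is optimal. On a tree of height $h$ this takes $\mathcal{O}(kh)$ time, which is $\mathcal{O}(k\log n)$ for balanced trees.

For other trees we can use centroid search, a standard technique in location problems \cite{kariv}. Every finite tree $T$ has a \emph{centroid}, a node whose removal leaves components with at most $|T|/2$ nodes each \cite{jordan}. We store a centroid of $H$ and, recursively, of each resulting component. This is done once, independently of $p$.

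\subsection{Algorithm}
Start with $T=H$ and repeat:
\begin{enumerate}
\item Let $c$ be the stored centroid of $T$.
\item If no neighbour $u$ of $c$ in $H$ has $m(c,u)>\theta(c,u)$, return $c$.
\item Otherwise take such a neighbour $u$ and replace $T$ by $T\cap B(c,u)$.
\end{enumerate}
A returned node is optimal by \eqref{eq:step} and Theorem~\ref{thm:main}. In step 3 we have $R(u)<R(c)$. If a minimizer lay outside $B(c,u)$, the risk along the path from $u$ to it would first rise and later fall, producing a peak. So $T$ always contains every minimizer. In particular the new $T$ is nonempty, and is therefore a component of $T-c$.

\subsection{Time complexity analysis}
Each replacement at least halves $T$, so there are at most $1+\log_2 n$ rounds. A round makes at most $k+1$ comparisons. Each takes constant time, since $m(c,u)$ is $S_u(p)$ for a child and $1-S_c(p)$ for the parent. The total is $\mathcal{O}(k\log n)$.

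\section{Conclusion}
The threshold conditions of \citet{mekala} say that a prediction is no worse than its neighbours. Such a prediction is optimal because the risk has no peak, and a peak would need two disjoint branches of total probability greater than one. The only property of the weights that this uses is inequality \eqref{eq:pair}, and the theorem fails for some distribution whenever that inequality fails.

\end{document}
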